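# Small Score Networks Can Hide Large Distributions: Lower Bounds for Diffusion Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Parulekar, Price and Xun [GPPX24] bound the sample complexity of diffusion training when the score at each time is close to a ReLU network with $P$ parameters and depth $D$. We ask how much more information such a distribution can contain than any one of its score networks. The answer is a factor of $d^{1/2\pm o(1)}$ in dimension $d$, already for networks of polynomial size and polylogarithmic depth.

As a result, every algorithm needs $d^{1/2-o(1)}PD/\varepsilon^2$ samples to reach total variation error $\varepsilon$, and sharing one network across times can cost a factor $d^{1/2-o(1)}$ in capacity. The same factor is needed to learn a single score in quantile error, even if a constant fraction of the mass is ignored. Our main tool is a pair of distributions whose scores have small networks and whose critical window is almost as narrow as possible.

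## 1 Introduction

A diffusion model represents a distribution $q_0$ on $\mathbb R^d$ through its noisy versions. For $x_0\sim q_0$ and a standard Gaussian $Z$, let $q_t$ be the law of
$$e^{-t}x_0+\sigma_tZ,\qquad \sigma_t^2=1-e^{-2t},$$
and let $s_t=\nabla\log q_t$ be its *score*. Training fits neural networks to the scores. Sampling uses the fitted scores to undo the noise.

Gupta et al. [GPPX24] analyzed training when each time has its own network. Let $\mathcal F(D,P,\Theta)$ be the functions computed by a fixed fully connected ReLU architecture of depth at most $D$, with at most $P$ parameters, all in $[-\Theta,\Theta]$. Layer widths may differ. Suppose every score is close to a member of this class. They showed that $\widetilde O(dPD\log\Theta/(\varepsilon^2\delta))$ samples give an estimate with *quantile accuracy*
$$\Pr_{x\sim q_t}\big[\|\hat s_t(x)-s_t(x)\|\ge\varepsilon/\sigma_t\big]\le\delta. \tag{1}$$

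Write $m_2^2=\mathbb E\|x_0\|^2$. Call a distribution *$(\varepsilon,\gamma)$-accurate* if it is within $\varepsilon$ in total variation (TV) of a distribution within $\gamma m_2$ of $q_0$ in 2-Wasserstein distance. From (1), they obtained an $(\varepsilon,\gamma)$-accurate sampler using
$$\widetilde O\Big(\frac{d^2PD}{\varepsilon^5}\log\Theta\,\log^3\frac1\gamma\Big)$$
samples.

Up to logarithms, $PD\log\Theta$ bits describe one network. The powers of $d$ are harder to explain, because $P$ already accounts for the size of the input. Moreover, the exact score at a single time determines $q_0$, which suggests that the networks at different times are redundant. This leads to our question:

> If every score of $q_0$ is close to a small network, how much more information can $q_0$ contain than any one of these networks?

### 1.1 Our Results

We show that $q_0$ can contain $d^{1/2-o(1)}$ networks' worth of unrelated information. We use the assumptions of [GPPX24], and require the second at all times.

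- **A1.** $1/\mathrm{poly}(d)\le m_2^2\le\mathrm{poly}(d)$.
- **A2.** For every $t>0$, some $f\in\mathcal F(D,P,\Theta)$ has $\sigma_t^2\,\mathbb E_{q_t}\|f-s_t\|^2\le\eta$.

Fix any constant $A\ge1$. Our lower bounds hold for a constant $C=C(A)$, all large $d$, and a suitable architecture, whenever
$$C\log^2d\le D\le d,\qquad d^C\le P\le2^{d/4},\qquad\Theta\ge d^C,\qquad\eta=d^{-10A}. \tag{2}$$
For $\varepsilon\ge d^{-A}$ and inverse polynomial $\gamma$, this $\eta$ is below the threshold required in [GPPX24]. Every $o(1)$ in an exponent is $O(1/\log\log d)$.

**Theorem 1.1.** *Assume (2). Let $d^{-A}\le\varepsilon\le1/120$ and $\gamma\le\sqrt\varepsilon/d^2$. Suppose an algorithm, given $m$ samples from any $q_0$ satisfying A1 and A2, outputs an $(\varepsilon,\gamma)$-accurate distribution with probability at least $2/3$. Then*
$$m\ge d^{1/2-o(1)}\,\frac{PD}{\varepsilon^2}.$$

There is no restriction on the algorithm's objective, sampler or running time. Thus the linear dependence on $P$ and $D$ in [GPPX24] is necessary, and so is an additional power of $d$. The exponent $1/2$ cannot be raised (Proposition 4.1).

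**Quantile error.** The dimension also cannot be removed from the single-time guarantee. This remains true for constant $\delta$, so the difficulty does not come from rare events.

**Theorem 1.2.** *Assume (2). Let $d^{-A}\le\varepsilon\le1$ and $d^{-A}\le\delta\le1/200$. There is a time $t$ such that any algorithm achieving (1) with probability at least $2/3$, for all $q_0$ satisfying A1 and A2, needs*
$$m\ge d^{1/2-o(1)}\,\frac{PD}{\varepsilon^2\delta}.$$

**Sharing weights across time.** In practice one network receives both $x$ and $t$. Assuming that such a network is small is strictly stronger than A2.

**Corollary 1.3.** *Assume (2). Consider a ReLU architecture with input $(x,t)$ and parameters $D',P',\Theta'\ge2$. Suppose that for every $q_0$ satisfying A1 and A2, it contains one $f$ with $\sigma_t^2\,\mathbb E_{q_t}\|f(\cdot,t)-s_t\|^2\le1/d$ for all $t\le1$. Then*
$$P'D'\log(P'\Theta')\ge d^{1/2-o(1)}PD.$$

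All three results come from one construction, stated in full as Lemma A.1.

**Lemma 1.4 (Main Lemma).** *There are two distributions on $\mathbb R^d$ whose TV distance is almost $1$ after adding Gaussian noise of variance $1$, and almost $0$ after adding noise of variance $1+d^{-1/2+o(1)}$. Their log-Laplace transforms can be uniformly approximated, to any inverse polynomial error, by ReLU networks of polynomial size and depth $O(\log^2d)$.*

No such window can be narrower than $\Omega(d^{-1/2})$, because $\mathsf{TV}(\mathcal N(0,I_d),\mathcal N(0,(1+w)I_d))=O(w\sqrt d)$.

## 2 Related Work

Upper bounds for training with a given function class appear in [BMR20, GPPX24, GTK+26], all with a polynomial factor in $d$ beyond the complexity of the class. Kumar et al. [KNS25] nearly remove this factor, using one approximator for all times together with smoothness and hypercontractivity assumptions. Known minimax lower bounds concern nonparametric smoothness classes [OAS23, WWY24]. We know of no earlier lower bound for polynomial-size score networks that exceeds their capacity by a polynomial factor.

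The closest work concerns the number of score *queries* needed for sampling. Xun and Price [XP26] use random codes with a critical window [LC24] of width about $d^{-1/2}$. Chen et al. [CCC+26] and Wang and Zhang [WZ26] refine their bound. The latter mix codes of many rates, and observe that different noise levels can hide different components. We use this idea too. However, those codes consist of exponentially many random words, so there is no reason for their scores to satisfy A2. That scores miss the weights of separated components is well known [WK20, KHR23].

Our replacement for a random code is essentially one bit-channel of a polar code [Arı09] with large kernels, as in wiretap coding [MV11]. Such kernels are known to approach the optimal square-root scaling [FHMV21, WD21, GRY22], and those results motivated our construction. We need to control two nearby noise levels at once, and give a direct argument in the spirit of Valiant's amplification [Val84]. We also use the polarization of Sahai and Vadhan [SV03] and bit extraction by deep networks [BHLM19].

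## 3 Proof Overview

### 3.1 Hiding a table in the noise levels

**Background: when does a score see a mixture weight?** Consider the mixture $\frac{1+\beta}2\mu_++\frac{1-\beta}2\mu_-$. At low noise, a typical point is explained by only one component, and $\beta$ cancels from the score. At high noise the components look the same, and $\beta$ cancels from the density. The score depends on $\beta$ only in the window between these regimes.

**One row per time.** If the window has relative width $w$, rescaling gives $K\approx1/w$ mixtures with disjoint windows. Take a table of signs with $K$ rows and $M\approx PD$ columns. A sample consists of the address of a random cell, followed by a draw from that row's mixture with the cell's sign as its bias.

Learning this distribution means learning $KM$ biased coins. Yet each score depends on only one row, and a network can store $M$ bits. It remains to find $\mu_\pm$ for which $w$ is small and the rest of the score is easy to compute.

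### 3.2 A narrow window with a small network

**Recursion.** We encode a sign $b$ as a random word $z\in\{\pm1\}^r$, with $r\approx\log d$, and recursively encode each $z_j$. Likelihoods can be computed up the resulting tree by enumerating $\mathrm{poly}(d)$ words per node.

**Amplification.** Let $\Delta$ measure how much more is known about $b$ at the lower of two noise levels. We want each level of recursion to multiply $\Delta$ by $\sqrt r$ while multiplying the length by $r$. Concentration alone cannot show this, because $\Delta$ starts far below $1/\mathrm{poly}(r)$.

Instead, we bound the gain by the squared posterior covariances between $b$ and the coordinates $z_j$. Reveal random parities of $z$ one at a time. Each $z_j$ passes from unknown to known within the same $O(\sqrt r)$ steps, and Parseval's identity shows that it accumulates constant squared covariance along the way. Some parity therefore collects $\Omega(r/\sqrt r)$ in total. We use that parity as $b$.

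**From mean square to typical.** Inside the window, the score's sensitivity to $\beta$ has mean square about $1/w$. For Theorem 1.2 this must hold at typical points. We prove a fourth moment bound that loses only a constant factor per level, and there are $O(\log d/\log\log d)$ levels.

## 4 Optimality of the Exponent

The next statement is included to calibrate Theorem 1.1. It is a short consequence of interpolating between $\widetilde O(\sqrt d)$ noise levels, an idea of [WZ26].

**Propos 4.1.** *Let $\varepsilon,\gamma\in[d^{-A},1]$ and $d^{-A}\le m_2^2\le d^A$. If A2 holds with a sufficiently small inverse polynomial $\eta$, an inefficient algorithm outputs an $(\varepsilon,\gamma)$-accurate distribution with probability $2/3$ from $O_A(\sqrt d\,PD\log(P\Theta)\log^2d/\varepsilon^2)$ samples.*

Theorem 1.1 holds for every inverse polynomial $\eta$, by increasing $A$. So for polynomial $P$ and $\Theta$, the two bounds agree up to $d^{o(1)}$.

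## 5 Conclusion and Future Work

Small score networks do not rule out sharp phase transitions. These transitions let a distribution hold about $\sqrt d$ times as much information as any one of its score networks, and every learner must pay for it in samples.

Our instances are artificial, the constant $C$ is large, and the factor $D$ uses weights with $O(D)$ digits. We have not determined the exact sample complexity of the particular algorithm in [GPPX24]. It is also open whether the $d^{o(1)}$ loss can be made polylogarithmic.

## A A Narrow Window with Small Networks

**Notation.** From now on we add noise without shrinking the signal: $X_u=Y+B_u$, for a standard Brownian motion $B$. A quantity is *negligible* if it is eventually below every inverse polynomial in $d$, uniformly in the other parameters.

A *pair of length $n$* consists of distributions $\mu_+,\mu_-$ on $\{\pm1\}^n$. Draw a uniform sign $b$ and then $Y\sim\mu_b$. Define
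$$h_u(x)=\mathbb E[b\mid X_u=x],\qquad F_b(\theta)=\log\mathbb E_{\mu_b}e^{\langle\theta,Y\rangle}.$$
Inside expectations, $h_u$ is evaluated at $X_u$. If $f$ is the density of $X_u$, its density given $b$ is $f_b=f(1+bh_u)$. In particular, $\mathsf{TV}(f_+,f_-)=\mathbb E|h_u|$.

**Lemma A.1 (Main Lemma, Quantitative Version).** *For large $d$, there are $w=d^{-1/2+o(1)}$ and two pairs of length at most $d/2$ with the following properties.*

1. *For both pairs, $u\,\mathbb E\|\nabla h_u\|^2$ is negligible for $u\notin(1,1+w)$, and $\mathbb Eh_u^2$ is negligible for $u\ge1+w$.*
2. *For both pairs and every constant $a$, the functions $F_\pm$ can be approximated everywhere within $d^{-a}$ by ReLU networks of depth $O(\log^2d)$, with size and weights $d^{O_a(1)}$.*
3. *The first pair has disjoint supports, and $1-\mathbb E|h_1|$ is negligible.*
4. *For the second pair, there are $u^*\in(1,1+w)$ and $G=d^{1/4-o(1)}$ with $\Pr[\|\nabla h_{u^*}\|\ge G]\ge1/2$.*

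### A.1 Amplifying a small gap

A *gate of arity $r$* consists of distributions $\nu_+,\nu_-$ on $\{\pm1\}^r$. It turns a pair of length $n$ into one of length $rn$: given $b$, draw $z\sim\nu_b$ and concatenate independent blocks $Y_j\sim\mu_{z_j}$.

Fix $w\le1$, and abbreviate $h=h_1$ and $h'=h_{1+w/2}$. The *gap* of a pair is
$$\Delta=\mathbb Eh^2-\mathbb Eh'^2\in[0,1].$$
Let $H\le H'$ be the conditional entropies of $b$, in bits, at these two noise levels.

We find gates through the following experiment. Draw $z$ uniformly from $\{\pm1\}^r$, draw its blocks, and let $U_j,U_j'$ be the observations of block $j$ at the two levels. Draw independent uniform subsets $a_1,a_2,\ldots$ of $[r]$, and set $\chi_i=\prod_{j\in a_i}z_j$.

For an integer $R\ge0$, condition on $a_{\le R+1}$ and $\chi_{\le R}$, and put $b=\chi_{R+1}$. Then $b$ is constant or uniform. If it is uniform, the laws of $z$ given $b$ form a gate with disjoint supports, which we call a *parity gate*. If it is constant, both observations are equally informative. So any positive average difference between the two levels is achieved or exceeded by some parity gate.

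**Lemma A.2.** *There are absolute constants $0<c<1$ and $C_1$ such that the following holds for every pair and every $r$.*

*(a) If $H'-H\le r^{-1/2}$, some parity gate of arity $r$ produces a gap of at least $c\sqrt r\,\Delta$.*

*(b) If $H'-H>r^{-1/2}$, some parity gate of arity $C_1r$ produces a pair with $\mathbb E|h|\ge0.99$ and $\mathbb E|h'|\le0.01$.*

*Proof.* (a) Fix $j\in[r]$ and set $O_j=(U_1,\ldots,U_{j-1},U'_{j+1},\ldots,U'_r)$. Let $\mathcal G_R$ be generated by $O_j,a_{\le R},\chi_{\le R}$, and let $\pi_R$ be the law of $z$ given $\mathcal G_R$. Define
$$v_R=\mathbb E_{\pi_R}z_j,\qquad\bar b=\mathbb E_{\pi_R}\chi_{R+1},\qquad\Gamma_{R,j}=\mathrm{Cov}_{\pi_R}(\chi_{R+1},z_j).$$
The last two also depend on $a_{R+1}$.

**The gain from one block.** Condition on $\mathcal G_R$ and $a_{R+1}$. Then $U_j$ has density $f(1+v_Rh)$. After observing it, the mean of $\chi_{R+1}$ becomes $\bar b+\Gamma_{R,j}h/(1+v_Rh)$. The second moment of this mean is
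$$\bar b^2+\Gamma_{R,j}^2\,\mathbb E_f\frac{h^2}{1+v_Rh}.$$
The same formula holds for $U'_j$, with $h'$ in place of $h$.

The function $\xi\mapsto\xi^2/(1+v_R\xi)$ has second derivative $2/(1+v_R\xi)^3\ge1/4$ on $(-1,1)$. Under the uniform prior, $h'$ is a conditional expectation of $h$. By Jensen's inequality, replacing $U'_j$ by $U_j$ therefore gains at least $\Gamma_{R,j}^2\Delta/8$.

Let $\Delta_R$ be the average gap in the experiment with $R$ parities. Replacing the blocks one at a time gives
$$\Delta_R\ge\frac\Delta8\sum_{j=1}^r\mathbb E\Gamma_{R,j}^2. \tag{3}$$

**Covariance accumulates.** The sequence $v_R$ is a martingale. Given $\mathcal G_R$ and $a_{R+1}$, its next increment has variance $\Gamma_{R,j}^2/(1-\bar b^2)$, read as $0$ if $\bar b^2=1$. This variance is also at most $1$. Splitting on whether $\bar b^2\le1/2$ bounds it by $2\Gamma_{R,j}^2+2\bar b^2$.

By Parseval's identity over $a_{R+1}$,
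$$\mathbb E[\bar b^2\mid\mathcal G_R]=\sum_z\pi_R(z)^2,\qquad\mathbb E[\Gamma_{R,j}^2\mid\mathcal G_R]=\sum_z\pi_R(z)^2(z_j-v_R)^2.$$
If $|v_R|\le1/2$, the second sum is at least a quarter of the first. In that case
$$\mathbb E[(v_{R+1}-v_R)^2\mid\mathcal G_R]\le10\,\mathbb E[\Gamma_{R,j}^2\mid\mathcal G_R]. \tag{4}$$

**It accumulates within $O(\sqrt r)$ steps.** The variable $S=-\log_2\pi_0(z)$ is a sum of $r$ independent terms. Each has second moment at most $2\max_p p\log_2^2p<3$. By hypothesis,
$$\mathbb ES=1+(j-1)H+(r-j)H'\in[rH,\ rH+\sqrt r+1].$$
For a large absolute constant $C_0$, put
$$R_-=\max(0,\lfloor rH-C_0\sqrt r\rfloor),\qquad R_+=\lceil rH+C_0\sqrt r\rceil.$$
These do not depend on $j$.

Chebyshev's inequality and Lemma E.2, with $k=20$, give
$$\mathbb E[1-\pi_{R_+}(z)]\le0.01,\qquad\mathbb E|v_{R_-}|\le0.01.$$
For the second bound, note that $z_j$ is uniform given $O_j$, so $v_0=0$. If $R_->0$, apply the lemma given each value of $z_j$. The parities are nearly uniform in both cases, and $\mathbb E|v_{R_-}|$ is the average TV distance between their two laws.

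If $|v_{R_+}|\le1/2$, then $\pi_{R_+}(z)\le3/4$. So this event has probability at most $0.04$. Start the martingale at $R_-$, and stop it when its absolute value exceeds $1/2$ or at $R_+$. Its second moment grows by at least $0.96/4-0.01\ge0.2$. By (4),
$$\sum_{R=R_-}^{R_+-1}\mathbb E\Gamma_{R,j}^2\ge0.02.$$
Sum over $j$ and apply (3). One of these $O(\sqrt r)$ values of $R$ has $\Delta_R\ge c\sqrt r\,\Delta$.

(b) Run the experiment with arity $r'=C_1r$ and $R=\lfloor r'(H+H')/2\rfloor$. The negative log-posterior of $z$ has mean $r'H$ given all $U_j$, and mean $r'H'$ given all $U'_j$. Its variance is at most $3r'$ in both cases. Both means are at distance at least $\frac12\sqrt{C_1r'}-1$ from $R$.

For large $C_1$, Lemma E.2 shows that on average $\mathbb E|h|\ge0.995$ and $\mathbb E|h'|\le0.005$. Here we use its first part with $R$ parities and its second with $R+1$. Some parity gate thus has $\mathbb E|h|-\mathbb E|h'|\ge0.99$. ∎

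### A.2 A fourth moment bound

Fix $u\ge1$. For a pair, define
$$g=\|\nabla\log(f_+/f_-)\|^2,\qquad V=1-h_u^2,\qquad\Phi=\mathbb E[Vg^2].$$
Since $\nabla h_u=\frac12V\nabla\log(f_+/f_-)$, we have $\mathbb E\|\nabla h_u\|^4\le\Phi$.

**Lemma A.3.** *Applying any gate of arity $r$ to a pair of length $n$ gives $\Phi_{\rm new}\le2r\Phi+128r^2n$.*

*Proof.* Integration by parts gives
$$\mathbb E[\sqrt V\,g]=\int\sqrt{f_+f_-}\,g=2\sum_{b=\pm}\int\sqrt{f_+f_-}\,\frac{\mathrm{tr}\,\nabla^2f_b}{f_b}.$$
The last ratio is the conditional mean of $(\|B_u\|^2/u-n)/u$ given $b$ and $X_u$. Its $L^2(f_b)$ norm is therefore at most $\sqrt{2n}$. By Cauchy–Schwarz,
$$\mathbb E[\sqrt V\,g]\le4\sqrt{2n}. \tag{5}$$

Let $x$ be the observation of the new pair, and write $h^{(j)},V_j,g_j$ for the old functions on block $j$. The derivative of the new log-likelihood ratio with respect to that of block $j$ is
$$\kappa_j=\Pr[z_j=1\mid x,b=1]-\Pr[z_j=1\mid x,b=-1].$$
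So $g_{\rm new}=\sum_j\kappa_j^2g_j$, with $|\kappa_j|\le1$. Also,
$$V_{\rm new}|\kappa_j|=|\mathrm{Cov}(b,z_j\mid x)|\le\mathrm{Var}(z_j\mid x)\le\mathbb E[(z_j-h^{(j)})^2\mid x]. \tag{6}$$
The middle step uses that a sign's mean absolute deviation equals its variance.

Expand $V_{\rm new}g_{\rm new}^2$. The law of $z_j$ is at most twice the uniform law, so by (6) each diagonal term has expectation at most $2\Phi$.

For an off-diagonal term $(j,k)$, use (6) for whichever index has the smaller of $V_j,V_k$. The law of $(z_j,z_k)$ is at most four times the uniform law, under which the blocks are independent. The expectation is thus at most
$$4\,\mathbb E_{\rm indep}[\min(V_j,V_k)g_jg_k]\le4\big(\mathbb E[\sqrt V\,g]\big)^2\le128n,$$
by (5). ∎

### A.3 Proof of Lemma A.1

Start from the point masses at $\pm1$. By Lemma E.1(a), their gap is at least $c_0w$ for an absolute $c_0>0$. Put $r=\lceil\log_2d\rceil$ and $w=2(c\sqrt r)^{-\ell}/c_0$, where $\ell$ is chosen below.

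**The first pair.** Apply Lemma A.2(a) as long as its hypothesis holds. This stops after fewer than $\ell$ rounds, since the gap cannot reach $2$. Then apply Lemma A.2(b). The resulting pair has
$$1-\mathbb E|h|\le\rho,\qquad\mathbb E|h'|\le\rho \tag{7}$$
with $\rho=0.01$.

Now apply the gate that is uniform subject to $z_1z_2=b$, followed by the gate $z=(b,b,b)$. The first squares each TV distance, so the bounds in (7) become $2\rho$ and $\rho^2$. The second turns them into $12\rho^2$ and $3\rho^2$, by majority voting and the triangle inequality respectively.

After $\lceil2\log_2\log_2d\rceil$ repetitions, $\rho\le d^{-\log_2d}$. This is the first pair. Its length is at most $r^\ell\log^{O(1)}d$. All gates used have disjoint supports, so property 3 holds.

The quantity $\mathbb Eh_u^2$ is nonincreasing in $u$. Property 1 follows from (7) and Lemma E.1(b), using $u_1=0$ when $u\le1$ and $u_1=1+w/2$ when $u\ge1+w$.

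**The second pair.** By (7) and Lemma E.1(a), the first pair has $\mathbb E\|\nabla h_{u^*}\|^2\ge1/w$ at some $u^*\in(1,1+w)$.

At this noise level the initial pair has $\Phi\le16$. By Lemma A.3, each gate takes $\Phi/n$ to at most $2\Phi/n+O(r)$. Hence the first pair has $\Phi\le(2r)^\ell\log^{O(1)}d$. The Paley–Zygmund inequality gives
$$\Pr\Big[\|\nabla h_{u^*}\|^2\ge\frac1{2w}\Big]\ge\frac1{4w^2\Phi}\ge\frac1N$$
for an integer $N=(2/c^2)^\ell\log^{O(1)}d$.

The second pair has $N$ blocks. Given $b$, draw one uniformly chosen block from $\mu_b$, and draw the others from $(\mu_++\mu_-)/2$. Under the uniform prior these blocks are independent, and the new $h_u$ is the average of the old $h_u$ over the blocks. So property 1 is inherited, and property 4 holds with $G=(2w)^{-1/2}/N$.

Both lengths are at most $(2r/c^2)^\ell\log^{O(1)}d$. Take the largest $\ell$ for which this bound is at most $d/2$. Then $\ell=O(\log d/\log\log d)$ and $r^\ell=d^{1-o(1)}$, which gives the stated $w$ and $G$.

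**The networks.** Initially $F_b(\theta)=b\theta$. A gate acts by
$$F_b^{\rm new}(\theta)=\log\sum_z\nu_b(z)\exp\Big(\sum_jF_{z_j}(\theta_j)\Big).$$
Each gate of the first pair has $\mathrm{poly}(d)$ terms. The last step for the second pair is a log-sum-exp of $N$ terms, once $\log\frac12(e^{F_+}+e^{F_-})$ is computed on each block.

Thus $F_\pm$ have circuits of polynomial size and depth $O(\log^2d)$, built from affine maps and the operation
$$(a,a')\mapsto\log(e^a+e^{a'})=a+\log(1+e^{a'-a}).$$
Piecewise linear interpolation approximates $\log(1+e^a)$ within $\xi$ on all of $\mathbb R$, using one layer of $O(\xi^{-1}\log(1/\xi))$ ReLUs.

Log-sum-exp is 1-Lipschitz in the maximum norm. So a gate multiplies the incoming error by at most its arity, and adds $O(\xi\log d)$. The arities multiply to at most $d$, so the final error is $\mathrm{poly}(d)\,\xi$. An inverse polynomial $\xi$ proves property 2. ∎

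## B The Hard Family and Its Score Networks

Take either pair from Lemma A.1. Let $K\le d^A$, $W=\Theta(\sqrt P)$ and $L=\Theta(D)$ be powers of two, with small enough constants in the last two. Put $M=W^2L$. Fix scales $\lambda_1,\ldots,\lambda_K\in[1,\sqrt e]$ and a bias $\beta\in(0,1/2]$.

A *table* is a $K\times M$ matrix $\omega$ in which each row is either zero or consists of signs. It defines a distribution $q_0^\omega$ as follows.

1. Draw a uniform cell $J=(k,a)$, and a sign $b$ with mean $\beta\omega_J$.
2. Let $y\in\mathbb R^d$ consist of the binary address of $J$ written with entries $\pm d$, then $\lambda_k$ times a draw from $\mu_b$, then zeros.
3. Output $y+Z/\sqrt d$.

By (2), the address has at most $d/2$ coordinates. We have $1\le m_2^2\le d^3$, so A1 holds. The *window* of row $k$ is the interval $(\lambda_k^2,(1+w)\lambda_k^2)$.

A draw from $q_t^\omega$, multiplied by $e^t$, has the law of $X=y+B_u$ with $u=e^{2t}-1+1/d$. Write $\mathbb P^\omega$ for the joint law of $(J,b,X)$. Write $s^\omega$ for the score of $X$, and $s^\omega(\cdot\mid J)$ for its score given $J$. An error $E$ in $s^\omega$ corresponds to an error $\sqrt{u-1/d}\;E/\sigma_t$ in $s_t$.

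Let $\mathbb P^0$ denote the law for the zero table. The ratio $d\mathbb P^\omega/d\mathbb P^0=1+\beta\omega_Jb$ lies in $[1/2,3/2]$. So a nonnegative quantity with negligible mean under one table has negligible mean under all of them.

We record two facts. First, if $J$ is in row $k$, then
$$s^\omega(x\mid J)=s^0(x\mid J)+\nabla\log\big(1+\beta\omega_Jh^{[k]}(x)\big), \tag{8}$$
where $h^{[k]}$ applies $h_{u/\lambda_k^2}$ to the middle coordinates of $x/\lambda_k$.

Second,
$$\mathbb E\|s^\omega(X)-s^\omega(X\mid J)\|^2\ \text{ is negligible for }u\le8. \tag{9}$$
Indeed, $s^\omega(X)$ is the conditional mean of $s^\omega(X\mid J)$ given $X$. So it is at least as good a predictor as $s^\omega(X\mid\hat J)$, where $\hat J$ is read from the signs of the address coordinates. The event $\hat J\ne J$ has negligible probability. By Tweedie's formula, any two of these scores differ by at most $\mathrm{poly}(d)$.

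**Lemma B.1.** *If the nonzero rows have disjoint windows, then $q_0^\omega$ satisfies A2. The architecture does not depend on $t$ or on the signs in $\omega$.*

*Proof.* **Large noise.** Let $u>8$. The density of $X$ under $\mathbb P^\omega$ relative to $\mathbb P^0$ is $1+\beta\psi_u$, where $\psi_u=\mathbb E^0[\omega_Jb\mid X]$. So $\|s^\omega-s^0\|\le\|\nabla\psi_u\|$.

The level $u/2$ is above all windows. By Jensen's inequality and property 1, $\mathbb E\psi_{u/2}^2$ is negligible. Lemma E.1(b) shows that $u\,\mathbb E\|s^\omega-s^0\|^2$ is negligible. It therefore suffices to compute $s^0$.

**Small noise.** Let $u\le8$, and assume $\omega\ne0$. Choose a nonzero row $k$ such that $u$ is outside the windows of all other nonzero rows. Let $s^\pm$ be the scores of the tables whose row $k$ is constantly $\pm1$ and whose other rows are zero. Put $\theta=\omega_{k,a}$, where $a$ is the column of $J$.

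By (8), $s^\omega(\cdot\mid J)=s^\theta(\cdot\mid J)$ when $J$ is in row $k$ or in a zero row. In any other row $k'$, they differ by at most $\|\nabla h^{[k']}\|$, whose mean square is negligible by property 1. By (9), $\mathbb E\|s^\omega(X)-s^\theta(X)\|^2$ is negligible. It therefore suffices to compute $s^+$, $s^-$ and $\theta$.

**The three fixed scores.** In the original coordinates, put $\alpha=e^{-t}$ and $v=\sigma_t^2+\alpha^2/d\in[1/d,1]$. Each score is $-x/v+\nabla\Psi(x)$, where
$$\Psi(x)=\log\mathbb E_y\exp\Big(\frac{\alpha\langle x,y\rangle}v-\frac{\alpha^2\|y\|^2}{2v}\Big).$$

These three tables have constant rows, so the column address is independent of everything else. It contributes one $\log\cosh$ term per coordinate. Since $\|y\|$ depends only on the row, the rest of $\Psi$ is a log-sum-exp of $2K$ terms. Each is an affine function plus a rescaled $F_b$.

By property 2 and its proof, a polynomial-size network of depth $O_A(\log^2d)$ approximates $\Psi$ everywhere to any prescribed inverse polynomial error. The gradient and Hessian of $\Psi$ are bounded by $\mathrm{poly}(d)$, because $y$ is. Finite differences with an inverse polynomial step therefore approximate $\nabla\Psi$ everywhere within $\eta$.

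**Looking up $\theta$.** For $u\le8$ we have $\alpha\ge1/3$. Clip each address coordinate of $2x/(\alpha d)$ to $[-1,1]$. Except with negligible probability, this gives the address exactly.

Write the column as $(i^*,j^*,l^*)\in[W]^2\times[L]$, and identify $[W]$ with $\{\pm1\}^{\log_2W}$. One layer computes
$$e_i=\mathrm{ReLU}(\langle i,i^*\rangle-\log_2W+1)=\mathbf 1[i=i^*],$$
and similarly $e'_j=\mathbf 1[j=j^*]$. Store row $k$ in the weights
$$T_{ij}=\sum_{l=1}^L(1+\omega_{k,(i,j,l)})4^{-l}\in[0,2/3].$$
The next layer computes
$$T=\sum_j\mathrm{ReLU}\Big(\sum_iT_{ij}e_i+e'_j-1\Big)=T_{i^*j^*}.$$

We have $T\le1/6$ or $T\ge1/2$, according to the leading digit. So the leading bit is $z=\mathrm{clip}_{[0,1]}(4T-1)$, and replacing $T$ by $4T-2z$ shifts the digits. Repeat for $l=1,\ldots,L$, accumulating $\mathrm{ReLU}(z-|l-l^*|)$. This gives $(1+\theta)/2$ in $O(L)$ layers. Clip the result to $[0,1]$.

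**Combining the parts.** For a bit $z$ and $|a|\le Q$,
$$za=\mathrm{ReLU}(a-Q(1-z))-\mathrm{ReLU}(-a-Q(1-z)).$$
This selects the correct approximation to $\nabla\Psi$. If the address is misread, the error is still at most $\mathrm{poly}(d)$, so that event contributes negligibly. For $u>8$, use $s^0$ in both branches.

Run the stages in sequence, carrying $O(d)$ values between them via $a=\mathrm{ReLU}(a)-\mathrm{ReLU}(-a)$. The depth is $O_A(\log^2d)+O(L)$. The weights are $d^{O_A(1)}$, and the number of parameters is $d^{O_A(1)}+O(W^2+Wd+Ld^2)$. These fit within (2). ∎

## C Lower Bounds for Training

All algorithms in this section may know everything about the family except the signs in $\omega$. We begin with a form of Assouad's argument.

**Lemma C.1.** *Let the nonzero entries of $\omega$ be independent uniform signs. If $m\le KM/(150\beta^2)$, then with probability greater than $1/3$, any estimator gets more than a tenth of them wrong.*

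*Proof.* Flipping one entry changes the law of a sample by at most $\frac\beta{KM}\log\frac{1+\beta}{1-\beta}\le\frac{3\beta^2}{KM}$ in KL divergence. By Pinsker's inequality, the two laws of the training set are within $0.1$ in TV. So each entry is wrong with probability at least $0.45$. If the claim failed, the expected fraction of errors would be at most $\frac23\cdot0.1+\frac13=0.4$. ∎

**Proof of Theorem 1.1.** Use the first pair. Take a power of two $K\in(1/(2w),1/w]$, and set $\lambda_k^2=(1+w)^{k-1}$ and $\beta=60\varepsilon$. Let all rows be nonzero. The windows are disjoint, so Lemma B.1 applies.

Because $\mu_+$ and $\mu_-$ have disjoint supports, the signs of the nonzero coordinates of $y$ determine $(J,b)$. These coordinates have magnitude at least $1$. The noise $Z/\sqrt d$ moves each by less than $1/2$, except with negligible probability. A Wasserstein perturbation of size $\gamma m_2$ moves a point by $1/2$ or more with probability at most $4\gamma^2m_2^2\le\varepsilon$.

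Reading $(J,b)$ from an $(\varepsilon,\gamma)$-accurate output thus gives a law $\hat p$ within $3\varepsilon$ of the true law in TV. Estimate $\omega_J$ by the sign of $\hat p(J,+)-\hat p(J,-)$. Each mistake contributes at least $\beta/(KM)$ to the $\ell_1$ error. So the fraction of mistakes is at most $6\varepsilon/\beta=1/10$.

Lemma C.1 now gives $m>KM/(150\beta^2)=d^{1/2-o(1)}PD/\varepsilon^2$. ∎

**Proof of Theorem 1.2.** Use the second pair. Take a power of two $K\in(1/(400\delta),1/(200\delta)]$. Set all $\lambda_k=1$, let only the first row be nonzero, and put $\beta=4\varepsilon/G$. Lemma B.1 applies. Choose $t$ so that $u=u^*$.

Let $E=\{x:\|\nabla h^{[1]}(x)\|\ge G\}$, and consider a cell $J$ in the first row. Then $\mathbb P^0(E\mid J)\ge1/2$. By (8), on $E$ the two possible conditional scores differ by
$$\frac{2\beta\|\nabla h^{[1]}\|}{1-\beta^2(h^{[1]})^2}\ge8\varepsilon.$$

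Suppose (1) holds, and let $\hat s$ be the rescaled estimate. Then $\|\hat s-s^\omega\|<1.1\varepsilon$ except on $\mathbb P^\omega$-mass $\delta$. By (9) and Markov's inequality, $\|\hat s(X)-s^\omega(X\mid J)\|<2\varepsilon$ except on mass $2\delta$. Under $\mathbb P^0$, this exceptional mass is at most $4\delta$.

Estimate $\omega_J$ by the sign whose conditional score is within $2\varepsilon$ of $\hat s$ on the larger part of $E$, measured by $\mathbb P^0(\cdot\mid J)$. The two parts are disjoint. So each mistake contributes at least $1/(4KM)$ to the exceptional mass, and there are at most $16\delta KM\le0.08M$ mistakes.

Lemma C.1 gives $m=\Omega(MG^2/(\varepsilon^2\delta))$. ∎

**Proof of Corollary 1.3.** Use the second pair, the rows and scales from Theorem 1.1, and $\beta=1/2$. By Hoeffding's inequality and greedy selection, there are $e^{KM/8}$ tables that pairwise differ in at least a quarter of their entries.

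Any two of them differ in a quarter of some row $k$. Consider $u=\lambda_k^2u^*$, which corresponds to a time $t_k\in[1/4,1]$. By (8) and property 4, their conditional scores differ by at least $G/2$ with $\mathbb P^0$-probability at least $1/(8K)$. By (9), their scores have squared $L^2$ distance $\Omega(G^2/K)=d^{-o(1)}$.

The corresponding time-conditioned networks are therefore pairwise $d^{-o(1)}$-separated in the norm $\max_k\|f(\cdot,t_k)\|_{L^2(q^0_{t_k})}$. Since $P'\ge d$, Lemma E.3 gives $KM=O(P'D'\log(P'\Theta'))$. ∎

## D Optimality of the Exponent

We prove Proposition 4.1. In this section, $p_u=p*\phi_u$, where $\phi_u$ is the density of $\mathcal N(0,uI_d)$.

Put $u_{\min}=\gamma^2d^{-A-1}$, so that $W_2(p,p_{u_{\min}})\le\gamma m_2$ for every admissible $p$. Choose $u_{\max}=\mathrm{poly}(d)$ so that every $p_{u_{\max}}$ is within $\varepsilon^2/1000$ of $\phi_{u_{\max}}$ in TV. Cover $[u_{\min},u_{\max}]$ by $O_A(\sqrt d\log d)$ intervals of the form $|u-\tau|\le\tau/(100\sqrt d)$. Place $k=O_A(\log d)$ Chebyshev nodes in each.

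Group the admissible distributions by their approximating networks at all nodes, rounded using Lemma E.3. The logarithm of the number of groups is $O_A(\sqrt d\,PD\log(P\Theta)\log^2d)$.

Let $p,q$ belong to one group, and define
$$\varrho_u=p_u+q_u,\qquad N_u=q_u\nabla p_u-p_u\nabla q_u,\qquad I(u)=\int\frac{\|N_u\|^2}{\varrho_u^3}.$$
At each node,
$$uI(u)\le u\int\min(p_u,q_u)\,\|\nabla\log(p_u/q_u)\|^2=O(\eta).$$

Fix an interval with center $\tau$, and let $\|N\|_*=\int\|N\|/\varrho_\tau$. For complex $u=\tau(1+z)$ with $|z|\le1/(10\sqrt d)$, Gaussian integration gives
$$\int\frac{|\phi_u|^2}{\phi_\tau}=(1-|z|^2)^{-d/2}=O(1),\qquad\int\frac{\|\nabla\phi_u\|^2}{\phi_\tau}=O(d/\tau).$$
For real $u$ in this range, $\int\phi_u^3/\phi_\tau^2$ and $\int\phi_\tau^2/\phi_u$ are also $O(1)$. All four bounds pass to mixtures by convexity.

By Cauchy–Schwarz, the analytic function $u\mapsto N_u$ has $\|N_u\|_*=O(\sqrt{d/\tau})$ on this disc. At the nodes, $\|N_u\|_*\le(I(u)\int\varrho_u^3/\varrho_\tau^2)^{1/2}=O(\sqrt{\eta/\tau})$. Chebyshev interpolation then gives, throughout the interval,
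$$\sqrt\tau\,\|N_u\|_*=O\big(k\sqrt\eta+2^{-k}\sqrt d\big).$$

Put $\zeta=\|N_u\|/\varrho_u^2$. Tweedie's formula gives $\int\varrho_u\zeta^6=O((d/u)^3)$. By Hölder's inequality,
$$I(u)=\int\varrho_u\zeta^2\le\|N_u\|_*^{1/2}\Big(\int\varrho_u\zeta^6\Big)^{1/4}\Big(\int\frac{\varrho_\tau^2}{\varrho_u}\Big)^{1/4}.$$
Thus suitable $\eta$ and $k$ make $uI(u)$ smaller than any prescribed inverse polynomial on the whole range.

By Lemma E.1(a), the derivative of $\int(p_u-q_u)^2/\varrho_u$ is $-4I(u)$. Integrating shows that this divergence is at most $\varepsilon^2/100$ at $u_{\min}$. Hence $\mathsf{TV}(p_{u_{\min}},q_{u_{\min}})\le\varepsilon/10$.

Pick one smoothed distribution from each group, and add noise of variance $u_{\min}$ to the samples. Given $Q$ candidates, the minimum distance estimate has expected TV error at most three times that of the best candidate, plus $O(\sqrt{\log Q/m})$ [DL01]. Markov's inequality applied to the excess term completes the proof, since the bound holds sample by sample with an excess term of that expected size. ∎

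## E Utility Results

**Lemma E.1.** *Let $|\psi|\le1$, let $Y$ have dimension at most $d$, and let $(\psi,Y)$ be independent of $B$. Put $h_u(x)=\mathbb E[\psi\mid X_u=x]$. Then:*

*(a) $\frac{d}{du}\mathbb Eh_u^2=-\mathbb E\|\nabla h_u\|^2$ for $u>0$.*

*(b) For $0\le u_1<u$, $\ \mathbb E\|\nabla h_u\|^2\le\frac{2d}{u-u_1}\big(\mathbb Eh_{u_1}^2-\mathbb Eh_u^2\big)^{1/2}$.*

*Proof.* If $f_u$ is the density of $X_u$, both $f_u$ and $f_uh_u$ solve the heat equation. Integration by parts gives (a).

Differentiating the Gaussian kernel gives
$$\nabla h_u=\frac{\mathrm{Cov}(h_{u_1}(X_{u_1}),\,X_{u_1}-X_u\mid X_u)}{u-u_1}.$$
Let $Z=(X_u-X_{u_1})/\sqrt{u-u_1}$ and $V=\mathrm{Var}(h_{u_1}\mid X_u)\le1$. Then $\|\nabla h_u\|^2\le V\,\mathbb E[\|Z\|^2\mid X_u]/(u-u_1)$. Apply Cauchy–Schwarz, with $\mathbb E\|Z\|^4\le3d^2$ and $\mathbb EV^2\le\mathbb EV=\mathbb Eh_{u_1}^2-\mathbb Eh_u^2$. ∎

**Lemma E.2.** *Let $z\sim\pi_0$ on $\{\pm1\}^r$, and let $S=-\log_2\pi_0(z)$. Reveal $R$ independent random parities of $z$, and let $\pi_R$ be the posterior. For any $k>0$:*

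1. *$\mathbb E[1-\pi_R(z)]\le\Pr[S>R-k]+2^{-k}$.*
2. *Averaged over the subsets, the TV distance of the parities from uniform is at most $\Pr[S<R+k]+2^{-k/2}$.*

*Proof.* A word other than $z$ matches all parities with probability $2^{-R}$. So the expected $\pi_0$-mass of the other matching words is at most $2^{-R}$. Dividing by $\pi_0(z)$ proves the first claim.

The second is the leftover hash lemma [ILL89]. Discard the words of mass above $2^{-R-k}$. The remaining masses have sum of squares at most $2^{-R-k}$. By the collision probability above and Cauchy–Schwarz, their image has expected $\ell_1$ distance at most $2^{-k/2}$ from the uniform measure of the same total mass. ∎

**Lemma E.3 (as in [GPPX24]).** *For $\Theta\ge2$ and $0<\xi<1$, the class $\mathcal F(D,P,\Theta)$ has a subset of size $\exp(O(PD\log(P\Theta)+P\log(1/\xi)))$ that approximates each member within $\xi(1+\|x\|)$ at every $x$.*

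*Proof.* Every weight matrix and bias vector has norm at most $P\Theta$, and ReLU is 1-Lipschitz. Changing the layers one at a time shows that moving all parameters by at most $\xi'$ moves the output by at most $(2P\Theta)^{O(D)}\xi'(1+\|x\|)$. Round the parameters to a grid. ∎
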